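\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Trichotomy for the Convergence Time of\\
Distributed Boolean Equation Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the logical form of Boolean equations governs
the time needed to solve them over a network by the method of Qi et al., which
lifts them to linear equations and runs projection consensus. The equations have
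$m$ variables and come from a fixed finite set of Boolean mappings, with
negations allowed. We prove that the worst-case convergence time is polynomial
in the number of nodes exactly when the mappings are parities, 2-clauses and
ternary majorities, and ternary majority and ternary parity are not both
present. In every other case, with a sufficiently large polynomial number of
nodes, it is either $2^{\Theta(m^d)}$ or $2^{\Theta(m^d\log m)}$. Both the
integer $d$ and the alternative are read off from the three Fourier monomials of
highest degree in each mapping, and all of these rates occur. For satisfiable
$k$-CNF formulas with $k\ge3$, the rate is $2^{\Theta(m^{k-1})}$. We find the
order of the exponent for every number of nodes as well. Finally, we show that
the same rates govern the number of steps that the finite-step solver of Qi et
al.\ needs to return the exact solution set.
\end{abstract}

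\section{Introduction}

Qi, Li, Jing, Wang, Proutiere and Shi \cite{qi} showed that a network can solve
a system of Boolean equations, held one per node, with a distributed solver for
linear equations. That solver converges exponentially, at a rate which depends
on the equations. They leave open how many steps are needed.

We are interested in which equations are responsible for slow convergence. If
every node holds a 2-clause, a 3-clause or a multiplexer, how long can the
computation take? We answer this for every finite list of logical forms.

\subsection{Boolean Equations from a Fixed Language}

Let $\mathrm G$ be a connected simple graph on $n\ge2$ nodes, with neighbor sets
$\mathrm N_i$. Node $i$ holds an equation $f_i(x)=\sigma_i$, where
$f_i:\{0,1\}^m\to\{0,1\}$ is nonconstant. Put $N=2^m$ and index the coordinates
of $\R^N$ by assignments. The lifting in \cite{qi} replaces the $i$th equation
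by the affine subspace
\[
\mathcal E_i=\Big\{\y\in\R^N:\ \sum_{x:\,f_i(x)=\sigma_i}y_x=1,\
\sum_{x:\,f_i(x)\ne\sigma_i}y_x=0\Big\}.
\]
The solutions correspond to the standard basis vectors, or \emph{Boolean
vectors}, in $\mathcal E=\bigcap_i\mathcal E_i$. With $\mathcal P_i$ the
orthogonal projection onto $\mathcal E_i$, the nodes run
\begin{equation}\label{pc}
\x_i(t+1)=\mathcal P_i\Big(\x_i(t)+\epsilon\sum_{j\in\mathrm N_i}
\big(\x_j(t)-\x_i(t)\big)\Big).
\end{equation}
The step size in \cite{qi} is below $1/n$, and we take
$1/(2n)\le\epsilon<1/n$. Write $\x(t)$ for the stacked state. All vector norms
are Euclidean unless stated otherwise.

\begin{definition}[Convergence Time]
The convergence time $\tau$ of a system on $\mathrm G$ is the least $t$ such that
$\|\x(t)-\x(\infty)\|\le\frac12\|\x(0)-\x(\infty)\|$ for all $\x(0)$.
\end{definition}

\begin{definition}[Language]
A language $\Gamma$ is a finite nonempty set of nonconstant Boolean mappings,
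each depending on all its arguments. A \emph{copy} of $g\in\Gamma$ is obtained by
substituting distinct variables, each possibly negated, for the arguments of
$g$. In a \emph{$\Gamma$-system}, every $f_i$ is a copy of a member of $\Gamma$,
and the $\sigma_i$ are arbitrary.
\end{definition}

Repeated variables and constant arguments can be accommodated by enlarging
$\Gamma$. We denote by $k$ the largest arity in $\Gamma$. Implied constants may
depend on $\Gamma$.

\subsection{Contributions}

\begin{itemize}
\item[(i)] We divide all languages into three explicit types and determine the
worst-case value of $\log\tau$ up to a constant factor, uniformly in $n$, $m$
and $\mathrm G$ (Theorem \ref{main}).
\item[(ii)] For a single mapping, the exponent is the \emph{third} largest
degree of a Fourier monomial, with explicit exceptions (Theorem \ref{single}).
For clauses, the worst case is attained by satisfiable CNF formulas (Theorem
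\ref{cnf}).
\item[(iii)] We bound from both sides the number of steps needed by Algorithm 3
of \cite{qi} (Theorem \ref{solver}). This supplies the estimate asked for in
\cite[Section 3.2]{qi}.
\end{itemize}

\subsection{Related Work}

Projection consensus and related solvers are analyzed in \cite{nedic,mou,shi}.
Azizan-Ruhi et al.\ \cite{apc} express the rate of such a method through the
spectrum of the averaged local projectors. Our Lemma \ref{spec} is a routine
estimate of that kind. The new problem is to find how bad this spectrum can be
within a language.

Alon and Vu \cite{av} determined the worst conditioning of unrestricted $0/1$
matrices. Large coefficients have also been studied for threshold functions of
bounded degree \cite{bhps} and for algebraic proofs \cite{rw}. For mappings of
Fourier degree $D$, the usual determinant estimate gives
$\tau\le n^{O(1)}2^{O(m^D)}$. We show that this is not tight for clauses, and
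that the degree does not determine the answer. In contrast, the degree does
determine the optimal compression of NP-hard Boolean Max CSPs \cite{jw}. We are
not aware of an earlier classification of languages by the conditioning studied
here.

Two ideas in our proofs come from earlier work. Chaining constant-size doubling
gadgets and then packing the chain onto few vertices is the strategy of Newman
\cite{newman} for torsion in simplicial complexes; he credits the chain to
Speyer. Black, Maxwell and Nayyeri \cite{bmn} obtained exponentially small
spectral gaps for such complexes. We need gadgets for arbitrary languages, and a
different mechanism for the rate $2^{\Theta(m^d\log m)}$. Next, incidence
matrices of signed graphs are known to have bounded circuit imbalance
\cite[Theorem 3.10]{env}. Lemma \ref{graph} extends this phenomenon to matrices
with additional columns.

\subsection{Paper Organization}

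Section 2 reduces the problem to singular values. Section 3 states the
classification, Section 4 applies it to the finite-step solver, and Section 5
concludes. The longer proofs are in the appendices.

\section{Preliminaries}

\subsection{Fourier Representation of Boolean Mappings}

Put $z_j=(-1)^{x_j}$ and $z^S=\prod_{j\in S}z_j$. Every Boolean mapping has a
unique expansion $(-1)^{g(x)}=\sum_S\hat g(S)z^S$, with rational coefficients.
A \emph{monomial} of $g$ is a nonempty set $S$ with $\hat g(S)\ne0$. Negating
variables according to a sign vector $\xi$ gives the \emph{sign variant}
$g^\xi$, whose coefficients are $\xi^S\hat g(S)$.

We call $g$ \emph{elementary} if, up to negating inputs and output, it is a
parity of one or more variables, a 2-clause or a ternary majority. The
respective expansions are
\[
z^S,\qquad \tfrac12(-1+z_1+z_2+z_1z_2),\qquad
\tfrac12(z_1+z_2+z_3-z_1z_2z_3).
\]
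A nonconstant mapping with at most two monomials is a parity. Indeed,
$(c+az^S+bz^T)^2=1$ forces $ab=0$ and then $c=0$.

For a $\Gamma$-system, let $\A$ have entries $\hat f_i(S)$, with rows indexed by
$i$ and columns by nonempty sets $S$. Let $s(\cdot)$ denote the smallest nonzero
singular value. Let $\mu$ be the smallest nonzero eigenvalue of the correlation
matrix of $f_1(x),\dots,f_n(x)$ for uniform $x$. This is the Gram matrix of the
normalized rows of $\A$. The rows have squared norms in $[2^{-k},1]$, so
\begin{equation}\label{mus}
s(\A)^2\le\mu\le2^ks(\A)^2.
\end{equation}

\subsection{Projection Consensus and Correlations}

\begin{lemma}\label{spec}
For every system and every $\mathrm G$, the recursion \eqref{pc} converges, and
\[
\frac{n}{4\mu}\le\tau\le\frac{4n^4}{\mu}.
\]
If $\mu<n/2$, the linear map taking $\x(t)-\x(\infty)$ to $\x(t+1)-\x(\infty)$
has a real eigenvalue $\rho$ with $1-2\mu/n\le\rho<1$.
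\end{lemma}

The proof is in Appendix A.

\subsection{Matrices with a Signed-Graph Block}

\begin{lemma}\label{graph}
Let $\mathbf M$ be an integer matrix with $n$ linearly independent rows. Divide
its columns into \emph{upper} columns and $\ell$ \emph{lower} columns. Suppose
each row has at most two nonzero upper entries, all equal to $\pm1$, and call
the row \emph{short} if it has fewer than two. Then there is a set $I$ of rows,
at most $2\ell+2$ of them short, such that
\[
\frac1{s(\mathbf M)}\le n\,9^{\min\{n,\ell+1\}}
\prod_{j\ \mathrm{lower}}\Big(1+\sum_{i\in I}|M_{ij}|\Big).
\]
\end{lemma}

\begin{proof}
Choose a nonsingular $n\times n$ submatrix $\mathbf M_0$. Let $\alpha^\top$ be a
row of $\mathbf M_0^{-1}$ containing an entry of largest magnitude. Then
$1/s(\mathbf M)\le n\|\alpha\|_\infty$, and
$\alpha^\top\mathbf M_0=\e_c^\top$ for some column $c$. Let $I$ be the support
of $\alpha$, and let $\mathbf M_1$ be a nonsingular square submatrix of
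$\mathbf M_0$ with row set $I$. It contains column $c$, since
$\alpha_I^\top\mathbf M_1\ne0$.

Consider the upper columns of $\mathbf M_1$ other than $c$. There are at least
$|I|-\ell-1$ of them. Each is nonzero and orthogonal to $\alpha_I$, so it has
$\nu_j\ge2$ nonzero entries. If $h$ rows of $I$ are short, then
$\sum_j\nu_j\le2|I|-h$. Therefore
\begin{equation}\label{excess}
h+\sum_j(\nu_j-2)\le2\min\{n,\ell+1\}.
\end{equation}

Multiply row $i$ by the sign of $\alpha_i$. By orthogonality, each of these
columns with $\nu_j=2$ becomes a difference of two standard basis vectors. A
square matrix whose columns are such differences or standard basis vectors has
determinant $0$ or $\pm1$, by total unimodularity of directed incidence
matrices.

By Cramer's rule and $|\det\mathbf M_1|\ge1$, each $|\alpha_i|$ is at most the
magnitude of the minor omitting row $i$ and column $c$. Expand this minor
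multilinearly in the lower columns and the upper columns with $\nu_j\ge3$. It is
at most the product of their $\ell_1$ norms. Finally, $\nu_j\le3^{\nu_j-2}$ for
$\nu_j\ge3$, and \eqref{excess} gives the result.
\end{proof}

\section{Convergence Time of Projection Consensus}

\subsection{The Trichotomy}

\begin{definition}[Tame Level]
An integer $\ell\ge1$ is \emph{tame} for $\Gamma$ if
\begin{itemize}
\item[(a)] every $g\in\Gamma$ has at most two monomials of size at least $\ell$;
\item[(b)] there are positive weights $w_\ell,w_{\ell+1},\dots$ such that
$w_{|S|}|\hat g(S)|=w_{|T|}|\hat g(T)|$ whenever $S,T$ are two such monomials of
the same $g\in\Gamma$.
\end{itemize}
\end{definition}

\begin{definition}[Type]
A language has \emph{Type I} if all its members are elementary and it does not
contain both a ternary majority and a ternary parity. For any other language,
let $d$ be the largest integer that is not tame. The language has \emph{Type
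III} if some member has two monomials of size greater than $d$ and also a
monomial of size $d$. Otherwise it has \emph{Type II}.
\end{definition}

Outside Type I, some member is not a parity, so $1$ is not tame and
$1\le d\le k$. Define
\[
\Lambda(n,m)=
\begin{cases}
0&\text{for Type I},\\
\min\{n,m^d\}&\text{for Type II},\\
m^d\log\big(1+\min\{n/m^d,\,m\}\big)&\text{for Type III}.
\end{cases}
\]

\begin{theorem}\label{main}
For every language $\Gamma$ there are $c,C>0$ such that the following hold for
all $n,m\ge C$ and every connected graph on $n$ nodes.
\begin{itemize}
\item[(i)] Every $\Gamma$-system satisfies $1/\mu\le Cn^3e^{C\Lambda(n,m)}$ and
$\tau\le Cn^7e^{C\Lambda(n,m)}$.
\item[(ii)] Some $\Gamma$-system with at least two solutions satisfies
$1/\mu\ge ce^{c\Lambda(n,m)}$ and $\tau\ge cne^{c\Lambda(n,m)}$.
\end{itemize}
In particular, the worst-case value of $\log\tau$ is
$\Theta(\log n+\Lambda(n,m))$.
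\end{theorem}

For $n=m^{d+1}$, Types II and III give $2^{\Theta(m^d)}$ and
$2^{\Theta(m^d\log m)}$, respectively.

The types arise as follows. Regard each row of $\A$ as a linear relation among
unknowns $v_S$. Above size $d$, a relation can only pass a suitably rescaled
value from one unknown to another. At size $d$ it becomes possible to multiply a
value by a constant greater than one, and there is room to do so $\Theta(m^d)$
times. In Type III, a value passed along the larger sets can also pick up the
same unknown of size $d$ repeatedly. Each multiplication can then be by a factor
of order $m$. The proof is in Appendices B--E.

\subsection{Single Mappings and CNF Formulas}

\begin{theorem}\label{single}
Let $g$ be nonelementary, and let $d_1\ge d_2\ge d_3$ be the three largest sizes
of its monomials, counted with multiplicity.
\begin{itemize}
\item[(i)] If $d_2=d_3$, then $\{g\}$ has Type II with $d=d_3$.
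\item[(ii)] If $d_1=d_2>d_3$ and the two leading coefficients differ in
magnitude, then $\{g\}$ has Type II with $d=d_1$.
\item[(iii)] Otherwise $\{g\}$ has Type III with $d=d_3$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (a) holds exactly when $\ell>d_3$. For such $\ell$, condition (b)
fails exactly when $\ell\le d_1=d_2$ and the two magnitudes differ.
\end{proof}

Theorem \ref{main} makes its systems satisfiable by choosing the $\sigma_i$.
For clauses this freedom is unnecessary, as we prove in Appendix F.

\begin{theorem}\label{cnf}
Fix $k\ge3$. Over satisfiable $k$-CNF formulas with $m$ variables and one clause
at each of $n$ nodes, the worst-case value of $\log\tau$ is
$\Theta(\log n+\min\{n,m^{k-1}\})$ for large $n,m$, on every connected graph.
For 2-CNF formulas, $\tau=O(n^7)$.
\end{theorem}

Thus 3-CNF formulas with $m^2$ clauses can require $N^{\Theta(\log N)}$ steps,
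which is superpolynomial even in the lifted dimension. Repeated supports are
essential here. If no two $k$-clauses have the same set of variables, then $\A$
contains a diagonal $n\times n$ submatrix with entries $\pm2^{1-k}$, and
$\mu\ge4^{1-k}$.

\subsection{Examples}

\noindent{\bf Example 1.} The multiplexer
$(x_1\vee x_2)\wedge(\neg x_1\vee x_3)$ has expansion
$\frac12(z_2+z_3+z_1z_2-z_1z_3)$. It has Type III with $d=1$, so $m^2$
multiplexer equations can require $m^{\Theta(m)}$ steps. Yet each equation is a
pair of 2-clauses, and assigning the two clauses to different nodes makes the
time polynomial.

\medskip
\noindent{\bf Example 2.} The language of 2-clauses and ternary parities has
Type I, although its satisfiability problem is NP-complete \cite{schaefer}.
Ternary majority and ternary parity each have Type I, but together they have
Type II with $d=1$.

\medskip
\noindent{\bf Example 3.} The exclusive-or of a multiplexer with $d-1$ further
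variables has Type III with exponent $d$. Together with Example 2 and Theorem
\ref{cnf}, this shows that Types II and III occur for every $d\ge1$.

\section{Convergence Time of the Boolean Equation Solver}

Algorithm 3 of \cite{qi} has parameters $t$, $C_*$ and $\gamma_*$. It runs
\eqref{pc} for $t$ steps, $N+1$ times, with all initial node states independent
and uniform on $[0,1]^N$. A node with outputs $\hat\y_1,\dots,\hat\y_{N+1}$
considers the affine subspaces $\mathcal A$ such that
\begin{equation}\label{fit}
\sum_j\dist(\hat\y_j,\mathcal A)\le\eta:=(N+1)C_*e^{-\gamma_*t}.
\end{equation}
Among those of least dimension, it selects one with the most Boolean vectors and
returns these vectors.

The algorithm presupposes a valid error bound. We call $(C_*,\gamma_*)$
\emph{admissible} if $\|\x_i(t)-\x_i(\infty)\|\le C_*e^{-\gamma_*t}$ for all
$i$, all $t\ge0$, and all initial states in the cube.

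\begin{theorem}\label{solver}
Consider a satisfiable system with $m\ge2$, and let $0<\delta<1$.
\begin{itemize}
\item[(i)] If $\bar\tau\ge\tau$, then $(6\sqrt{nN},\,(\log2)/\bar\tau)$ is
admissible. With this pair, all nodes return the exact solution set with
probability at least $1-\delta$ once $t\ge C\bar\tau(m+\log(n/\delta))$, where
$C$ is an absolute constant.
\item[(ii)] Suppose there are at least two solutions. For every admissible pair
and every $t\le n/(20\mu)$, each node returns a wrong set with probability at
least $4/5$.
\end{itemize}
\end{theorem}

The proof is in Appendix G. Theorem \ref{main} provides a value of $\bar\tau$
that depends only on $\Gamma$, $n$ and $m$, so the nodes need not know one
another's equations. For fixed $\delta<4/5$, the worst-case number of steps lies
between $\Omega(ne^{c\Lambda})$ and $O(n^7(m+\log n)e^{C\Lambda})$.

\begin{remark}
The lower bounds on time concern the recursion \eqref{pc} and this decoding
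rule. They do not apply to arbitrary distributed algorithms. The bounds on $\mu$
are properties of the Boolean equations alone.
\end{remark}

\section{Conclusions}

We have classified all finite languages with negations by the convergence time
of projection consensus on their lifted equations. The answer depends on the top
of the Fourier spectrum, and it cuts across the complexity of satisfiability.
The constants in the exponents remain undetermined. Languages without negations
also remain open, since our gadgets use sign variants to eliminate unwanted
monomials.

\section*{Appendices}

\subsection*{A. Proof of Lemma \ref{spec}}

Let $\mathbf u_i\in\R^N$ be the centered truth table of $f_i$, scaled to unit
length. Let $\Q_i$ be the orthogonal projector onto
$\mathcal R_i=\operatorname{span}(\1,\mathbf u_i)$, and put
$\mathcal R=\sum_i\mathcal R_i$. The correlation matrix is the Gram matrix of
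the $\mathbf u_i$, and $\mu\le n$. Hence the smallest eigenvalue of $\sum_i\Q_i$
on $\mathcal R$ is $\mu$.

Put $\Q=\operatorname{diag}(\Q_i)$, $\Pb=\mathbf I-\Q$ and
$\W=(\mathbf I-\epsilon\mathbf L)\otimes\mathbf I_N$, where $\mathbf L$ is the
Laplacian of $\mathrm G$. Then \eqref{pc} reads $\x(t+1)=\Pb\W\x(t)+\mathbf b$
with $\mathbf b_i\in\mathcal R_i$. The nonzero eigenvalues of $\mathbf L$ lie in
$[4/n^2,n]$ \cite{fiedler}. Thus the eigenvalues of $\W$ orthogonal to the
consensus space lie in $(0,1-\beta]$, where $\beta=2/n^3$. Both $\Pb$ and $\W$
fix $\mathcal K=\1_n\otimes\mathcal R^\perp$ pointwise and preserve
$\mathcal K^\perp$, which contains $\mathbf b$.

Write a unit vector of $\mathcal K^\perp$ as $\e=\1_n\otimes\y+\mathbf w$, with
$\y\in\mathcal R$ and $\sum_i\mathbf w_i=0$. Then
\[
1-\|\Pb\W\e\|^2\ge\beta\|\mathbf w\|^2+\|\Q\W\e\|^2,
\qquad
\mu\|\y\|^2\le\|\Q(\1_n\otimes\y)\|^2\le2\|\Q\W\e\|^2+2\|\mathbf w\|^2.
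\]
Since $\mu/n\le\mu\|\y\|^2+\|\mathbf w\|^2$, we obtain
$\|\Pb\W\e\|^2\le1-\beta\mu/(3n)$. So the $\mathcal K$-component of the state is
constant, and the other component converges to a unique fixed point. The initial
error ranges over all of $\mathcal K^\perp$, and
$\tau\le\lceil3n\log4/(\beta\mu)\rceil\le4n^4/\mu$.

For the lower bound, let $\y$ be a unit eigenvector of $\sum_i\Q_i$ for $\mu$,
and put $\e=\1_n\otimes\y/\sqrt n$. The matrix $\mathbf B=\Pb\W\Pb$ is symmetric
with spectrum in $[0,1]$. As $\W\e=\e$ and $\|\Q\e\|^2=\mu/n$,
\[
\e^\top\mathbf B\e=1-\|\Q\e\|^2-(\Q\e)^\top(\mathbf I-\W)\Q\e\ge1-2\mu/n.
\]
For $t\ge1$, Bernoulli's inequality applied to the eigenvalues gives
\[
\|(\Pb\W)^t\e\|=\|\mathbf B^{t-1}\Pb\e\|\ge\e^\top\mathbf B^t\e\ge1-2t\mu/n.
\]
Hence $\tau\ge n/(4\mu)$. If $\mu<n/2$, a top eigenvector of $\mathbf B$ on
$\mathcal K^\perp$ has eigenvalue $\rho\ge1-2\mu/n>0$. It is fixed by $\Pb$, so
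it is also an eigenvector of $\Pb\W$ for $\rho$. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{main}(i)}

By \eqref{mus} and Lemma \ref{spec}, it suffices to prove
$1/s(\A)=O(n^{3/2})e^{O(\Lambda)}$. Deleting rows without changing the row space
cannot increase $s$. We may therefore assume that $\A$ has
$n'\le\min\{n,m^k\}$ rows and that they are independent. Multiplication on
either side by a matrix with bounded norm and bounded inverse changes $s$ by a
bounded factor.

\medskip
\noindent\emph{Types II and III.} Call a column $S$ upper if $|S|>d$. There are
at most $m^d$ lower columns. The level $d+1$ is tame, and its weights can be
chosen rational because the prescribed ratios are rational. Multiply each upper
column $S$ by $w_{|S|}$. Scale the rows so that their nonzero upper entries are
$\pm1$, and clear denominators in the lower columns. The result satisfies the
hypotheses of Lemma \ref{graph}, and its rows have $\ell_1$ norm at most a
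constant $C_1$. The power of $9$ in that lemma is
$e^{O(\min\{n,m^d\})}=e^{O(\Lambda)}$.

In Type III, the arithmetic--geometric mean inequality bounds the product in
Lemma \ref{graph} by $(1+C_1n'/m^d)^{m^d}=e^{O(\Lambda)}$.

In Type II, every row with a nonzero entry in a column of size $d$ is short.
These columns therefore contribute at most $\exp(C_1\min\{n,2m^d+2\})$. The
columns of smaller size contribute at most
\[
\min\big\{e^{C_1n},\ (1+C_1m^k)^{m^{d-1}}\big\}=e^{O(\Lambda)}.
\]

\noindent\emph{Type I.} Each row has at most one monomial $T$ with $|T|\ge2$.
Scale its coefficient to $1$, and group these rows by $T$. For $T=\{a,b\}$, the
rows have the form $\e_T$ or $\e_T\pm\e_a\pm\e_b$. A group containing a majority
contains no parity, so its rows are $\e_T+\xi_a\e_a+\xi_b\e_b+\xi_c\e_c$ with
$\xi_a\xi_b\xi_c=-1$. Any other group is a single row $\e_T$. The ungrouped rows
are $\pm\e_a$.

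Each group has at most four rows. Subtract its first row from the others, and
divide each difference by $1$ or $2$ so that it has at most two nonzero entries,
all $\pm1$. This block-diagonal operation has bounded norm and inverse. Up to
permutations and zero columns, the result is
\[
\begin{bmatrix}\mathbf I&\mathbf E\\0&\mathbf M\end{bmatrix}
=\begin{bmatrix}\mathbf I&0\\0&\mathbf M\end{bmatrix}
\begin{bmatrix}\mathbf I&\mathbf E\\0&\mathbf I\end{bmatrix},
\qquad\|\mathbf E\|\le\sqrt{3n}.
\]
If $\mathbf M$ is present, Lemma \ref{graph} with $\ell=0$ gives
$1/s(\mathbf M)\le9n$. Hence $1/s(\A)=O(n^{3/2})$. \hfill$\square$

\subsection*{C. Two Gadgets}

Let $\Gamma$ have Type II or III. A \emph{null vector} of a list of copies is a
vector $v=(v_S)_{S\ne\emptyset}$ with $\sum_S\hat f(S)v_S=0$ for each $f$ in the
list.

A \emph{gadget} is a finite list of copies on a variable set $B$, together with
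two disjoint families of subsets of $B$, called \emph{terminals} and
\emph{interior sets}. All these subsets have size at least $d$. The gadget
\emph{realizes} a system of linear relations among the terminal coordinates if
\begin{itemize}
\item every null vector satisfies the relations;
\item every solution of the relations extends to a null vector supported on the
terminals and interior sets.
\end{itemize}
Declaring a terminal to be interior eliminates its coordinate from the
relations. We use three constructions.

\medskip
\noindent\emph{Selection.} Let $R$ be a monomial of a copy $f$. To \emph{pin}
$R$, rename the variables of $f$ outside $R$ to new variables, and list all sign
variants of the resulting copy. By orthogonality of characters, the null vectors
of this list are the vectors vanishing on all its monomials. These monomials are
$R$, some proper subsets of $R$, and some sets containing new variables.

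Now take a list of copies and a family $\mathcal F$ of sets of size at least
$d$ that includes all their monomials of size greater than $d$. Add a pin for
each of their monomials outside $\mathcal F$. A pinned set has size at most $d$,
so no monomial of a pin lies in $\mathcal F$. We obtain a gadget with terminals
$\mathcal F$ realizing
\begin{equation}\label{select}
\sum_{S\in\mathcal F}\hat f(S)v_S=0
\qquad\text{for each $f$ in the original list}.
\end{equation}

\noindent\emph{Gluing.} Call gadgets \emph{compatible} if a terminal or interior
set of one lies in the variable set of another only when it is a terminal of
both. Their union then realizes all their relations together. Indeed, extend the
terminal values in each gadget separately. On the subsets of any one variable
set, the combined vector agrees with that gadget's extension. If all terminals
have size $d$, compatibility holds whenever any two variable sets intersect in
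exactly a common terminal or in fewer than $d$ variables.

\medskip
\noindent\emph{Sliding.} Let $T\ne T'$ be nonempty sets of variables of a copy
or gadget, and let $S$ be an interval of $|T|$ integers. Rename $T\setminus T'$
as the initial part of $S$, and $T\cap T'$ as the rest of $S$. Rename
$T'\setminus T$ as the integers immediately following $S$, and give all other
variables new noninteger names. Then $T$ becomes $S$ and $T'$ becomes another
interval. Neither endpoint decreases, and at least one increases. Successive
slides therefore produce distinct intervals. Whenever the length returns to an
earlier value, the interval has moved right by at least one.

\begin{lemma}[Multiplier]\label{mult}
If $\Gamma$ has Type II, some gadget with two disjoint terminals $S,S'$ of size
$d$ realizes $v_{S'}=\lambda v_S$ with $|\lambda|>1$.
\end{lemma}

\begin{proof}
\emph{Case 1: condition (a) holds at level $d$.} Form a multigraph on the
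integers $d,\dots,k$. Each $g$ with two monomials $T,T'$ of size at least $d$
gives an edge, possibly a loop, between $|T|$ and $|T'|$. Its gain is
$|\hat g(T)/\hat g(T')|$ in the direction from $T$ to $T'$, and the reciprocal
in the other direction. Weights as in (b) exist exactly when the gains along
every closed walk have product $1$. So some closed walk has a different product.
It visits $d$, because $d+1$ is tame. Start it at $d$, and orient it so that the
product exceeds $1$.

Follow this walk $d$ times, sliding the corresponding mappings. The intervals
are distinct, and the first and last are disjoint $d$-sets. Select the family of
all these intervals. Each equation in \eqref{select} involves exactly two
consecutive intervals. Eliminating the intermediate ones proves the claim.

\medskip
\noindent\emph{Case 2: condition (a) fails at level $d$.} A \emph{derived
vector} $h$ is one of the following:
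\begin{itemize}
\item the row $\hat f$ of a copy with no monomial of size greater than $d$;
\item a combination $\hat f-\theta\hat f'$, where the two copies have the same
set $T$ as their only monomial of size greater than $d$, and $\theta$ is chosen
to cancel $T$.
\end{itemize}
Let $\mathcal U$ be any family of $d$-sets in the support of $h$. Selecting
$\mathcal U$, or selecting $\mathcal U\cup\{T\}$ and eliminating $v_T$, realizes
$\sum_{U\in\mathcal U}h_Uv_U=0$. Call $h$ \emph{rich} if it has at least three
nonzero entries on $d$-sets, or two such entries of different magnitudes.

We first show that a rich vector suffices. For two $d$-sets $T_1,T_2$ in its
support, slide the gadget for $\{T_1,T_2\}$ a total of $2d$ times. Consecutive
variable sets meet in a terminal, and other pairs meet in fewer than $d$
variables. The union realizes $v_{S'}=(h_{T_1}/h_{T_2})^{2d}v_S$ on disjoint
sets. If two magnitudes differ, we order them so that this proves the lemma.

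Otherwise we have realized a \emph{wire} $v_{S'}=v_S$, and there are three
$d$-sets with $h_{T_1}=h_{T_2}=\pm h_{T_3}\ne0$. Take the gadget for
$\{T_1,T_2,T_3\}$ and three new disjoint $d$-sets $S,S',S''$. Add wires on the
pairs
\[
(T_1,S''),\quad(S'',S),\quad(S,T_2),\quad(T_3,S'),
\]
using new variables elsewhere. The five gadgets are compatible and realize
$v_{S'}=\pm2v_S$.

It remains to find a rich vector. Suppose first that every member with at least
three monomials of size at least $d$ is elementary. Then $d=1$, and all other
members are parities. Since $\Gamma$ is not of Type I, it contains a ternary
majority and a ternary parity. Cancelling their common cubic monomial gives a
rich vector.

Otherwise some nonelementary $g$ has at least three monomials of size at least
$d$. Since $d+1$ is tame and the type is II, at most one has size greater than
$d$. If none does, then $\hat g$ is rich. So let $T$ be the unique larger
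monomial, and let $\mathcal U$ be the family of the $r\ge2$ monomials of size
$d$. The derived vector of $g$ and $g^\xi$ has entries
\[
h_U=(1-\xi^{U\triangle T})\hat g(U),\qquad U\in\mathcal U.
\]
For uniform $\xi$, the signs $\xi^{U\triangle T}$ are uniform and pairwise
independent. If two of the $|\hat g(U)|$ differ, make both corresponding signs
negative. If $r\ge4$, the number of negative signs has mean at least $2$ and is
sometimes $0$, so it is sometimes at least $3$. Either way we obtain a rich
vector. We may thus assume that $r\in\{2,3\}$ and that the magnitudes are equal.

Suppose $\mathcal U$ is not the family of all $d$-subsets of $T$. By permuting
$T$ or renaming the variables outside $T$, we obtain a copy $g'$ with the same
$T$ and a different family $\mathcal U'$. The derived vector of $g$ and $g'$ is
nonzero on $\mathcal U\triangle\mathcal U'$, which has at least two members. If
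the families are disjoint, it has at least four. If they share a member, choose
a sign variant of $g'$ for which this member does not cancel. Again the vector
is rich.

The remaining cases are $(|T|,d)=(3,2),(2,1),(3,1)$. In the first, negating all
of $T$ gives a rich vector. In the second, $g$ is a nonparity on two variables
and hence elementary, which is excluded. In the third, after negating inputs,
\[
(-1)^g=c+a(z_1+z_2+z_3)+bz_1z_2z_3,\qquad a>0.
\]
Adding the values at antipodal points gives $c\in\{0,\pm1\}$, so $c=0$ as $g$ is
nonconstant. The values $3a+b$ and $a-b$ are $\pm1$ and have positive sum. Thus
$a=1/2$ and $b=-1/2$. So $g$ is a majority, which is also excluded.
\end{proof}

\begin{lemma}[Adder]\label{add}
If $\Gamma$ has Type III, some gadget with pairwise disjoint terminals $S,S',U$
realizes $v_{S'}=v_S+\kappa v_U$, where $\kappa\ne0$ and $|S|=|S'|=D>d=|U|$. Its
interior sets have size at least $D$, and none is contained in $S\cup S'\cup U$.
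\end{lemma}

\begin{proof}
Let $g$ have monomials $T,T',R$ with $|T'|\ge|T|=D>d=|R|$. Slide $g$ alternately
along $(T,T')$ and $(T',T)$, obtaining intervals $S_0,\dots,S_{2p}$. Let $U$ be
the image of $R$ in the $p$th copy. For a sufficiently large constant $p$, no
interval $S_j$ meets two of $S_0,U,S_{2p}$. These three sets are then disjoint.
An intermediate interval contained in their union would lie in one of them. This
is impossible, since the intervals are distinct and have size at least $D$.

Select $U$ and all the intervals. Each copy has exactly two monomials of size
greater than $d$, so \eqref{select} takes the form
\[
v_{S_j}=a_jv_{S_{j-1}}+c_jv_U,\qquad j=1,\dots,2p,
\]
with $\prod_ja_j=1$ and $c_p\ne0$. Elimination gives
$v_{S_{2p}}=v_{S_0}+\kappa v_U$ with $\kappa=\sum_jc_j\prod_{i>j}a_i$.

The sets $T\triangle T'$ and $T\triangle R$ are distinct and nonempty, so some
$\xi$ has $\xi^{T\triangle T'}=1$ and $\xi^{T\triangle R}=-1$. Using $g^\xi$ for
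the $p$th copy reverses $c_p$ and changes no other coefficient. At least one of
the two choices therefore has $\kappa\ne0$.
\end{proof}

\subsection*{D. Packing a Chain of Gadgets}

\begin{lemma}\label{pack}
Let $b\le D$, $K$ and $q$ be positive integers, and let $|Y|\ge4^{K+1}Kq$. Let
$X_1,\dots,X_L$ be sets disjoint from $Y$, with $|X_j|<b$ and $|X_j|+2D\le K$.
Suppose each set $I$ with $0\le|I|<b$ lies in $X_j$ for at most $q^{b-|I|}$
indices $j$. Then there are $K$-sets $B_1,\dots,B_L$ and $D$-sets
$S_0,\dots,S_L\subseteq Y$ such that
\begin{itemize}
\item[(i)] $B_j\setminus Y=X_j$, and $S_{j-1},S_j$ are disjoint subsets of $B_j$;
\item[(ii)] if $i<j$ and $|B_i\cap B_j|\ge b$, then $j=i+1$ and
$B_i\cap B_j=S_i\cup(X_i\cap X_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $S_0$ arbitrarily and put $X_{L+1}=\emptyset$. At step $j$, call a set
$I$ with $|I|\le b$ \emph{light} if it lies in fewer than $q^{b-|I|}$ of the
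blocks $B_1,\dots,B_{j-1}$. Start with $B=X_j\cup S_{j-1}$ and add elements
$z\in Y\setminus B$ one at a time until $|B|=K$. At each addition, require
$I\cup\{z\}$ to be light for every $I\subseteq B\cup X_{j+1}$ with $|I|<b$. Let
$B_j$ be the result, and let $S_j$ consist of $D$ of the added elements.

Suppose $I\subseteq B_j$ meets $Y$ and $|I|\le b$. Considering its last added
element shows the following; at step $1$ all sets are light.
\begin{itemize}
\item[$(*)$] Either $I$ is light at step $j$, or $j\ge2$,
$I\subseteq X_j\cup S_{j-1}$, and $I$ is light at step $j-1$.
\end{itemize}
Apply $(*)$ to the last completed block containing $I$. It shows that $I$ lies
in at most $q^{b-|I|}+1\le2q^{b-|I|}$ completed blocks. For sets disjoint from
$Y$, the same bound holds by hypothesis. By double counting, each $I$ with
$|I|<b$ forbids at most $2Kq$ choices of $z$. At most $4^K$ sets $I$ are
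relevant to an addition, and $K+2\cdot4^KKq<|Y|$. So every addition is possible.

Finally, let $I$ be any $b$-subset of $B_i\cap B_j$ with $i<j$. It meets $Y$ and
is not light at step $j$. By $(*)$, we have $i=j-1$ and
$I\subseteq X_j\cup S_{j-1}$. This proves (ii).
\end{proof}

\subsection*{E. Proof of Theorem \ref{main}(ii)}

We leave one variable unused and set $\sigma_i=f_i(0,\dots,0)$, which gives at
least two solutions. By Lemma \ref{spec}, only $\mu$ needs to be bounded. In
Type I, take $n-1$ identical equations and one equation on disjoint variables.
Then $\mu=1$.

For the other types, we construct a system, a vector $v$ and a set $U_*$ with
two properties. First, $\A v$ has at most $2^k$ nonzero entries, each of
magnitude at most $1$. Second, every null vector vanishes at $U_*$. It follows
that
\begin{equation}\label{witness}
s(\A)\le\frac{\|\A v\|}{\dist(v,\ker\A)}\le\frac{2^{k/2}}{|v_{U_*}|}.
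\end{equation}
By \eqref{mus}, it then suffices that $\log|v_{U_*}|=\Omega(\Lambda)$. A system
with fewer than $n$ equations is padded by repeating a row that annihilates $v$.

Let $K$ be the number of variables of the relevant gadget. Put
$q=\lfloor c_1m\rfloor$ and $n_1=\lfloor c_2n\rfloor$ for small constants
$c_1,c_2>0$. Reserve disjoint sets of variables: a set $Y$ of size $4^{K+1}Kq$,
$d$ groups of size $q$, and a set $Z$ of size $k$. The additional pins below
take their new variables from $Z$. Sets of size $d$ can be pinned because some
member of $\Gamma$ has a monomial of that size, as $d+1$ is tame and $d$ is not.
Both constructions use $O(n_1)$ equations, hence at most $n$.

\medskip
\noindent\emph{Type II.} Apply Lemma \ref{pack} with $b=D=d$, $X_j=\emptyset$
and $L=\min\{q^d,n_1\}$. Place the multiplier on $B_j$ with terminals
$S_{j-1},S_j$. These gadgets are compatible, so the values $v_{S_j}=\lambda^j$
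extend to a null vector $v$ of their union. It vanishes on sets of size less
than $d$ and on sets meeting $Z$.

Now pin $S_0$. Every null vector of the enlarged system vanishes at $S_0$, and
hence at $S_L$. Only the rows of this pin fail to annihilate $v$, and each gives
a value of magnitude at most $1$. So \eqref{witness} applies with $U_*=S_L$, and
$\log|v_{U_*}|=L\log|\lambda|=\Omega(\Lambda)$.

\medskip
\noindent\emph{Type III.} Put
\[
p=\min\{q^d-1,\lfloor n_1/3\rfloor\},\qquad
r=\min\{q,\lfloor n_1/p\rfloor\}-1\ge2,\qquad L=p(r+1)\le n_1.
\]
Choose distinct sets $U_0,\dots,U_p$, each consisting of one variable from each
of the $d$ groups. Let $X_1,\dots,X_L$ consist of $p$ stages, where stage $i$
lists $U_{i-1}$ exactly $r$ times and then $U_i$ once. Each $U_i$ occurs at most
$q$ times, so a set $I$ with $|I|\le d$ lies in at most $q^{d+1-|I|}$ of the
$X_j$. Apply Lemma \ref{pack} with $b=d+1$ and the value $D$ of Lemma \ref{add}.
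Place the adder on $B_j$ with terminals $S_{j-1},S_j,X_j$.

To check compatibility, suppose a terminal or interior set of the $j$th gadget
lies in another block $B_i$. If the set is $X_j$, then $X_j=X_i$ by Lemma
\ref{pack}(i). Otherwise its size is at least $d+1$. The blocks are then
consecutive, and the set lies in the union of $X_j$ and their common terminal of
size $D$. By Lemma \ref{add}, it is that common terminal.

Consequently, the values
\[
v_{U_i}=(-r)^i,\qquad v_{S_j}=\kappa\sum_{l\le j}v_{X_l}
\]
extend to a null vector $v$ of the union. This vector vanishes at $S_{i(r+1)}$
for $0\le i\le p$. It also vanishes on sets meeting $Z$, and on proper subsets
of terminals, since these are neither terminals nor interior sets.

Pin all the sets $S_{i(r+1)}$, using the mapping from Lemma \ref{add}. These
pins annihilate $v$, and they force every null vector $v'$ to satisfy
$v'_{U_i}=-rv'_{U_{i-1}}$. Finally, pin $U_0$. Then \eqref{witness} applies with
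$U_*=U_p$, and $\log|v_{U_*}|=p\log r$.

If $p=\lfloor n_1/3\rfloor$, this is $\Omega(n)$, and $\Lambda\le n$. Otherwise
$p=\Theta(m^d)$, while $r\ge2$ and $r=\Omega(\min\{m,n/m^d\})$. In both cases
$p\log r=\Omega(\Lambda)$. \hfill$\square$

\subsection*{F. Proof of Theorem \ref{cnf}}

Every nonempty subset of the variables of a clause is a monomial. Clauses of
width at most two thus form a Type I language. For $k\ge3$, clauses of width
$k$, or of width at most $k$, form a Type II language with $d=k-1$. Theorem
\ref{main}(i) gives the upper bounds.

For the lower bound, start the proof of Lemma \ref{mult} from the clauses
\[
x_1\vee\neg x_2\vee x_3\vee\bigvee_{j=4}^kx_j,
\qquad
\neg x_1\vee x_2\vee\neg x_3\vee\bigvee_{j=4}^kx_j.
\]
Their derived vector is nonzero on the three sets $\{1,\dots,k\}\setminus\{j\}$
with $j\le3$, so it is rich. Both clauses contain a positive literal. The rest
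of the construction only renames variables and adds pins.

The $2^k$ rows of a pin sum to zero. Deleting its all-negative clause therefore
preserves the null space and does not increase $\|\A v\|$. Make these deletions
before padding. Then \eqref{witness} still holds, and every clause is satisfied
by $(1,\dots,1)$. \hfill$\square$

\subsection*{G. Proof of Theorem \ref{solver}}

\noindent\emph{Proof of (i).} Let $\mathbf l_j$ be the average of the initial
node states in run $j$. All nodes converge to the orthogonal projection $\y_j$
of $\mathbf l_j$ onto $\mathcal E$ \cite[Lemma 2]{qi}. Since $\mathcal E$
contains a Boolean vector, $\|\y_j\|\le\sqrt N+1$. The initial stacked error is
thus at most $3\sqrt{nN}$. It never increases and it halves every $\tau$ steps,
which proves admissibility. In particular, $\mathcal E$ satisfies \eqref{fit}.

Put $\theta=\delta/(2nN^2)$. Given $\mathbf l_1$, the square matrix
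$\mathbf H=[\mathbf l_j-\mathbf l_1]_{j=2}^{N+1}$ has independent columns. For a
unit vector $\mathbf a$, the variable $\mathbf a^\top\mathbf l_j$ has an
independent uniform summand whose range has length at least $1/(n\sqrt N)$. Its
density is therefore at most $n\sqrt N$. So each column is within
$\sqrt N\theta$ of the span of the others with probability at most $\delta/N$.
With probability at least $1-\delta$ this happens for no column, and then
$\|\mathbf H^{-1}\|\le1/\theta$. Assume this event. For a large absolute
constant $C$, the condition on $t$ also gives $\eta\le\theta/(20N^{3/2})$.

Suppose $\mathcal A$ satisfies \eqref{fit} at some node, with
$\dim\mathcal A\le\dim\mathcal E$. Then $\sum_j\dist(\y_j,\mathcal A)\le2\eta$.
Let $V$ and $V'$ be the direction spaces of $\mathcal E$ and $\mathcal A$. Write
a unit vector $\mathbf u\in V$ as $\mathbf H\mathbf a$ and project onto $V$. This
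gives $\mathbf u=\sum_ja_j(\y_j-\y_1)$ with $\|\mathbf a\|\le1/\theta$. Hence
\[
\dist(\mathbf u,V')\le2\eta\sqrt N/\theta\le1/(10N).
\]
It follows that $\dim V'=\dim V$, so $\mathcal E$ has the least possible
dimension. By symmetry of principal angles, every unit vector of $V'$ is also
within $1/(10N)$ of $V$.

Some point of $\mathcal A$ lies within $2\eta$ of $\y_1$. Every Boolean vector
$\e_x\in\mathcal A$ therefore satisfies
\[
\dist(\e_x,\mathcal E)\le2\eta+\frac{\sqrt N+3}{10N}<\frac1{\sqrt N}.
\]
If $x$ violated the $i$th equation, the second equation defining $\mathcal E_i$
would give $\dist(\e_x,\mathcal E)\ge1/\sqrt N$. So all Boolean vectors of
$\mathcal A$ are solutions. Since $\mathcal E$ is itself a candidate, any
candidate with the most Boolean vectors contains exactly the solutions.

\medskip
\noindent\emph{Proof of (ii).} The coordinates of every point of $\mathcal E$
sum to $1$. Admissibility at time $0$ for the all-ones initial state gives
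$C_*\ge(N-1)/\sqrt N\ge\frac34\sqrt N$.

If $1\le t\le n/(20\mu)$, take the eigenvalue $\rho$ from Lemma \ref{spec}.
Comparing two initial states in the cube that differ by a small multiple of its
eigenvector shows that $e^{-\gamma_*}\ge\rho$. Hence
$e^{-\gamma_*t}\ge1-2t\mu/n\ge0.9$, which also holds for $t=0$. Therefore
$\eta\ge\frac23(N+1)\sqrt N$.

Fix a node, and let $\bar\y$ be the common mean of its outputs. The stacked
initial state has covariance $\mathbf I/12$, and $\|\Pb\W\|\le1$. Thus
$\mathbb E\|\hat\y_j-\bar\y\|^2\le N/12$. By the Cauchy--Schwarz and Markov
inequalities, the single point $\bar\y$ satisfies \eqref{fit} with probability
at least $13/16>4/5$. In that event the least dimension is zero. The node then
returns at most one assignment, which is wrong. \hfill$\square$

\end{document}
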